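\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Greedy Allocation versus Adaptive Policies\\ for Online Estimation of Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent observes one of $n$ coins per time step and pays, at every step, the squared error of its estimates of all $n$ biases. Satsangi showed that a greedy allocation computed from the true biases is the best fixed action sequence, and left adaptive policies open. We prove that greedy allocation is optimal among all adaptive policies and all estimators, up to an additive term that does not depend on the horizon. For every $\gamma>1$ and every policy, the bias vectors at which the policy ever leads greedy allocation by more than $\gamma nx+C_\gamma n^2$ have volume at most $e^{-x}$. The term $n^2$ is necessary, and the coefficient of $x$ cannot be less than $n-\frac12$. We also give a policy that knows neither the biases nor the horizon and whose loss exceeds that of greedy allocation by $O(n^2)$, for all biases and all horizons. This order is minimax optimal. The same analysis removes the logarithmic gap in the minimax rate of adaptive stratified sampling with equal weights and bounded outcomes.
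\end{abstract}

\section{Introduction}
This paper is about an agent that must keep reporting estimates of the biases $\bp=\langle p_1,\dots,p_n\rangle$ of $n$ coins while seeing a single toss, of a coin that it picks, in each time step. Its loss is the expected squared error of the reports, summed over a horizon of $h$ steps.

Satsangi \cite{satsangi} proposed this problem as a model of monitoring with limited sensors. The main theorem of that paper states that a greedy sequence of observations has the least loss among all \emph{fixed} sequences, when the estimates are sample means. The greedy sequence is computed from $\bp$. An agent that does not know $\bp$ has to react to what it sees, and the comparison of such adaptive policies with the greedy sequence is left open in \cite[Remark 2]{satsangi}.

The comparison raises two questions: can an adaptive policy do better than the greedy sequence, and can a policy that does not know $\bp$ do as well? The formula $p(1-p)/s$ for the error after $s$ observations answers neither, because it fails when $s$ depends on the outcomes. Indeed, at particular values of $\bp$ an adaptive policy can beat the greedy sequence by an unbounded amount, even with sample means (Remark~\ref{rem:exception}). We show that such values are exceptional, and answer both questions up to terms independent of $h$. For scale, the greedy loss is typically of order $n^2\log(1+h/n)$.
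\begin{itemize}
\item We bound the loss of an arbitrary policy from below by a cumulative reward, minus a price for its prior information about $\bp$ (Theorem~\ref{th:reward}).
\item Our main result is that, outside a set of biases of volume $e^{-x}$, a policy never leads the greedy sequence by more than $\gamma nx+C_\gamma n^2$, for any $\gamma>1$ (Theorem~\ref{th:main}). The policy may be adaptive and randomized and may use any estimator. One exceptional set serves all horizons.
\item We give a policy with no parameters whose loss is at most the greedy loss plus $O(n^2)$, for every $\bp\in[0,1]^n$ and every $h$ (Theorem~\ref{th:learn}).
\item We show that both $n^2$ terms are necessary, and that the coefficient of $x$ is at least $n-\frac12$ (Theorem~\ref{th:tight}).
\end{itemize}

\section{Related Work}
With known variances, the best static allocation is due to Neyman \cite{neyman}, and marginal allocation \cite{fox} gives its integer form. Satsangi \cite{satsangi} treats the cumulative loss. That paper also analyzes a UCB policy, but the analysis compares single actions along the policy's own history and does not bound its excess loss.

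Two kinds of lower bound cover general adaptive designs. Armstrong \cite{armstrong} proves a local asymptotic minimax bound for treatment effects. Li and Simchi-Levi \cite{li} prove a finite-sample bound, also for vector targets, under local unbiasedness. Both identify Neyman allocation as the benchmark at a single final time. Theorem~\ref{th:main} is non-asymptotic, assumes nothing about the estimator, and holds at individual parameter values for all horizons together.

In form, Theorem~\ref{th:main} descends from Le Cam's theorem that superefficiency is confined to a null set \cite{lecam}, and from the lower bounds for most parameters of Rissanen \cite{rissanen}, Merhav and Feder \cite{merhav}, and Barron and Hengartner \cite{bh}. There the learner does not choose its data. Here the policy chooses which coin to observe and is charged for all coins, so the proof must also show that no way of steering the observations helps. We borrow from this literature the likelihood-ratio argument known as Barron's no-hypercompression inequality \cite{barron}. The link that we use between posterior variance and information is in the spirit of \cite{guo}.

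On the algorithmic side, \cite{antos,clgma} learn allocations for the largest mean squared error, and we follow them in using Wald's second identity to handle random counts. For the sum of errors, bounds are usually stated for the proxy $\sum_a\sigma_a^2/N_a$ at a known budget $T$, where $\sigma_a^2$ and $N_a$ are the variance and the count of arm $a$. Aznag, Cummings and Elmachtoub \cite{aznag} bound its excess by $\tilde O(T^{-2})$, with a coefficient that, for sub-Gaussian arms, diverges as a variance tends to zero. Closest to our policy is MC-UCB \cite{cm11,cm12,cma}. In our normalization, Carpentier and Munos \cite{cm12} bound its worst-case excess proxy by $O(n^{7/3}T^{-4/3}\sqrt{\log T})$ and prove a lower bound of order $n^{7/3}T^{-4/3}$ with Bernoulli arms. Theorem~\ref{th:learn} attains the latter order without knowing $T$, for the proxy and for the true error. Its proof uses their device of comparing indices at the last selection of each arm. More recently, \cite{morikawa} prove asymptotic optimality of a posterior-sampling version of the greedy rule, and \cite{lin} characterize when an adaptive design improves on uniform sampling.

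\section{Background}
We collect the standard facts used below. We write $[k]=\{1,\dots,k\}$, $\|X\|_r=(\E|X|^r)^{1/r}$, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change from line to line, and subscripts show any further dependence. Let $\sigma(y)=\sqrt{y(1-y)}$. On $[0,1]$ we have $\sigma\le\frac12$, and $\sigma^2$ is $1$-Lipschitz. Comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\Big(\frac{n}{n+t}\Big)^{4/3}\le4n.
\end{equation}

\paragraph{Moments of averages.} Let $X_1,X_2,\dots$ be i.i.d.\ with mean zero, $|X_i|\le1$ and variance at most $v^2$. For $2\le r\le8$ and real $y\ge1$,
\begin{equation}\label{eq:max}
\bigg\|\sup_{s\ge y}\Big|\frac1s\sum_{i=1}^sX_i\Big|\bigg\|_r\le C\Big(\frac{v}{\sqrt y}+\frac1y\Big).
\end{equation}
For the single average with $s=\lceil y\rceil$, this follows by integrating Bernstein's inequality. The averages form a reverse martingale, so Doob's $L^r$ inequality extends it to the supremum.

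\paragraph{Laplace's estimate.} Given tosses $Z_1,\dots,Z_s$ of a coin with bias $p$, the posterior mean under a uniform prior is $\nu_s=(1+\sum_{i\le s}Z_i)/(s+2)$. It is within $1/s$ of the sample mean. Hence, for every fixed $p$,
\begin{equation}\label{eq:laplace}
\|\nu_s-p\|_4\le\frac{C}{\sqrt s},\qquad
\E(\nu_s-p)^2\ge\Var(\nu_s)=\frac{s\,\sigma(p)^2}{(s+2)^2}\ge\sigma(p)^2\Big(\frac1s-\frac4{s^2}\Big).
\end{equation}

\paragraph{Relative entropy.} For $q,\nu\in(0,1)$, let $\bar\sigma\le\frac12$ be the maximum of $\sigma$ between $q$ and $\nu$. The relative entropy between the two Bernoulli laws satisfies
\begin{equation}\label{eq:kl}
\kl(q,\nu)=\int_q^\nu\frac{y-q}{\sigma(y)^2}\,dy\ge\frac{(q-\nu)^2}{2\bar\sigma^2}\ge\frac{(q-\nu)^2}{\bar\sigma}.
\end{equation}

\paragraph{Ville's inequality.} A nonnegative martingale with $M_0=1$ satisfies $\Pr(\sup_kM_k\ge e^y)\le e^{-y}$.

\section{Problem Setting}
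We use the protocol of \cite{satsangi}, but allow arbitrary estimates. Coin (or arm) $a\in[n]$ has bias $p_a\in[0,1]$, and all tosses are independent. Put $\sigma_a=\sigma(p_a)$ and $S=\sum_a\sigma_a\le n/2$. The agent starts with one observation of each coin. In step $t=1,2,\dots$:
\begin{enumerate}
\item it reports a vector $\hat\bp_{t-1}\in[0,1]^n$;
\item it selects a coin $a_t$ and observes a new toss of it.
\end{enumerate}
A \emph{policy} $\pi$ specifies the reports and the selections as measurable functions of the earlier observations and an independent random seed. A policy designed for one horizon may be continued arbitrarily. Let $N_{a,t}$ be the number of observations of coin $a$ after step $t$, so that $\sum_aN_{a,t}=n+t$. The loss is
\begin{equation*}
L(\bp,h,\pi)=\E_\bp\sum_{t\in[h]}\|\hat\bp_{t-1}-\bp\|^2.
\end{equation*}

The \emph{greedy sequence} for $\bp$ reports sample means and selects in step $t+1$ a maximizer of $\sigma_a^2/(N_{a,t}(N_{a,t}+1))$. Its counts are deterministic, so its loss is
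\begin{equation*}
L^g(\bp,h)=\sum_{t=0}^{h-1}\sum_{a\in[n]}\frac{\sigma_a^2}{N_{a,t}}.
\end{equation*}
By \cite[Theorem 2]{satsangi}, this is the minimum of the same expression over all fixed action sequences. In particular it is continuous in $\bp$ and does not depend on how ties are broken. The \emph{advantage} of a policy is the largest lead that it ever has over this benchmark:
\begin{equation*}
\Adv(\bp,\pi)=\sup_{h\ge1}\big(L^g(\bp,h)-L(\bp,h,\pi)\big).
\end{equation*}

\begin{lemma}\label{lem:bench}
For all $\bp$ and $h$,
\begin{equation*}
S^2\log(1+h/n)\le\sum_{t=0}^{h-1}\frac{S^2}{n+t}\le L^g(\bp,h)\le S^2\log(1+h/n)+n^2.
\end{equation*}
\end{lemma}
\begin{proof}
The first inequality is an integral comparison, and the second is Cauchy--Schwarz. For the third, assume $S>0$, fix $t\ge1$, and write $N_a=N_{a,t}$. Let $\lambda^2=\max_a\sigma_a^2/(N_a(N_a+1))$. This maximum does not increase with $t$, so the last selection of a coin with $N_a\ge2$ shows that $\sigma_a^2/(N_a(N_a-1))\ge\lambda^2$. Thus $\lambda(N_a-1)\le\sigma_a$ for all $a$, and summing gives $\lambda t\le S$. Therefore
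\begin{equation*}
\sum_a\frac{\sigma_a^2}{N_a}\le\lambda^2\sum_a(N_a+1)\le\frac{S^2}{t}+\frac{2nS^2}{t^2}.
\end{equation*}
The terms with $n<t<h$ add up to at most $S^2\log(1+h/n)+n^2/2$. Those with $0\le t\le n$ are each at most $n/4$, and add up to at most $n^2/2$.
\end{proof}

\section{From Loss to Reward for Adaptive Policies}\label{sec:reward}
For fixed sequences, \cite[Theorem 1]{satsangi} rewrites the loss as a sum over individual observations. We need a counterpart for arbitrary policies. Since a policy may neglect a coin for a long time, we run it inside a larger experiment with extra tosses that it does not see.

\paragraph{Boxes.} Consider the intervals $(2^{-k-1},2^{-k})$, $k\ge1$, and their reflections about $\frac12$. Give both intervals of level $k$ the scale $\rho=2^{-k/2}$. A \emph{box} is a product of $n$ such intervals. The boxes partition $[0,1]^n$ up to a null set. Fix a box $B$ with scales $\rho_1,\dots,\rho_n$, so that
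\begin{equation*}
\rho_a/2\le\sigma_a\le\rho_a\qquad\text{for }\bp\in B.
\end{equation*}
Also fix a policy $\pi$ and $\epsilon\in(0,1)$. Set $\kappa=\epsilon/20$ and $s_a=\rho_a^{-8}$, which is an integer and at least $16$.

\paragraph{The augmented experiment.} Before step 1, toss each coin $a$ a total of $s_a$ times, and show the first outcome to the agent. In step $t$, the agent reports, selects and observes as usual. Then go through the coins in order. If the total number $s$ of tosses of coin $a$ so far satisfies
\begin{equation}\label{eq:trigger}
s<\kappa\rho_a(n+t)/n,
\end{equation}
toss it $s$ more times, hidden from the agent. We call these $s$ tosses a \emph{batch}. The law of what the agent sees, and hence its loss, is unchanged. The number of tosses up to any given step is bounded by a deterministic number. The right side of \eqref{eq:trigger} is less than $s_a$ at $t=0$ and at most doubles from one step to the next. By induction, after step $t\ge0$ coin $a$ has been tossed at least
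\begin{equation*}
m_{a,t}=\big\lceil\max\{s_a,\ \kappa\rho_a(n+t)/n\}\big\rceil
\end{equation*}
times. We draw an i.i.d.\ sequence for each coin in advance and let its successive tosses, hidden or not, read this sequence. Let $\nu_{a,s}$ be Laplace's estimate from the first $s$ entries for coin $a$.

\paragraph{The reward.} Number the tosses from step 1 onward by $j=1,2,\dots$. Toss $j$ has coin $A_j$, step $t_j$ and outcome $Y_j$. If it is preceded by $s$ tosses of $a=A_j$, put
\begin{equation*}
\nu_j=\nu_{a,s},\qquad d_j=|\nu_j-p_a|,\qquad\xi_j=d_j^2/\sigma_a.
\end{equation*}
Here $s\ge s_a$, and each pair $(a,s)$ arises from at most one $j$. Define
\begin{equation*}
\hat S_t=\sum_a\sigma(\nu_{a,m_{a,t-1}}),\qquad
c_j=\begin{cases}\hat S_{t_j}&\text{if toss $j$ is the agent's,}\\(1+\epsilon)n/2&\text{if toss $j$ is in a batch.}\end{cases}
\end{equation*}
Let $\G_j$ be generated by the seed and all outcomes before toss $j$. Then $A_j,t_j,\nu_j,c_j$ are $\G_j$-measurable, and $0\le2c_j\le(1+\epsilon)n$. The reward of toss $j$ and the value at horizon $h$ are
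\begin{equation*}
R_j=2c_j\xi_j-\frac{c_j^2}{n+t_j},\qquad V_h=\sum_{j:\,t_j\le h}R_j.
\end{equation*}

In the next theorem the horizon may depend on $\bp$. This is what will let us treat all horizons at once.

\begin{theorem}\label{th:reward}
Let $U\subseteq B$ have volume $e^{-K}>0$, and let $h:U\to\{1,2,\dots\}$ be bounded and measurable. If $\bp$ is uniform on $U$, then
\begin{equation*}
\E\,L(\bp,h(\bp),\pi)\ge\E\,V_{h(\bp)}-(1+\epsilon)nK-Cn^2.
\end{equation*}
\end{theorem}
\begin{proof}
Write $h=h(\bp)$ and $\bar L=\E\,L(\bp,h,\pi)$. Let $\F_j$ be generated by $\G_j$ and $\min\{h,t_j\}$. Since $t_j$ is nondecreasing, $(\F_j)$ is a filtration. Define the $\F_j$-measurable quantities
\begin{equation*}
\chi_j=\indic(t_j\le h),\quad\mu_j=\E[\bp\mid\F_j],\quad q_j=\E[p_{A_j}\mid\F_j],\quad v_j=\Var(p_{A_j}\mid\F_j),\quad u_j=\frac{v_j}{\sigma(q_j)}.
\end{equation*}
We have $\E[Y_j\mid\G_j,\bp]=p_{A_j}$, so $\Pr(Y_j=1\mid\F_j)=q_j\in(0,1)$. The number $J=\sum_j\chi_j$ is bounded, and $\chi_j=\indic(j\le J)$.

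\emph{Step 1: charge the loss to later tosses.} Let $O_{t,i}\in\F_i$ be the event that toss $i$ is the agent's toss in step $t$ and $t\le h$. On this event, $\hat\bp_{t-1}$ is determined by $\G_i$. The conditional mean minimizes squared error, and martingale increments are orthogonal, so
\begin{equation*}
\E\big[\indic(O_{t,i})\|\hat\bp_{t-1}-\bp\|^2\big]\ge\E\big[\indic(O_{t,i})\|\mu_i-\bp\|^2\big]\ge\E\Big[\indic(O_{t,i})\sum_{j\ge i}\|\mu_{j+1}-\mu_j\|^2\Big].
\end{equation*}
Summing over $t$ and $i$ gives $\bar L\ge\E\sum_j\min\{h,t_j\}\|\mu_{j+1}-\mu_j\|^2$. Also $\E\sum_j\|\mu_{j+1}-\mu_j\|^2\le\sum_a\Var(p_a)\le n/4$. Hence
\begin{equation*}
\bar L+\frac{n^2}4\ge\E\sum_j\chi_j(n+t_j)\|\mu_{j+1}-\mu_j\|^2.
\end{equation*}
Let $a=A_j$. Since $Y_j$ is $\F_{j+1}$-measurable,
\begin{equation*}
\Cov(\mu_{j+1,a},Y_j\mid\F_j)=\Cov(p_a,Y_j\mid\F_j)=v_j.
\end{equation*}
As $\Var(Y_j\mid\F_j)=\sigma(q_j)^2$, Cauchy--Schwarz gives $\E[\|\mu_{j+1}-\mu_j\|^2\mid\F_j]\ge u_j^2$. Using $wu^2\ge2cu-c^2/w$ for $w>0$, we obtain
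\begin{equation}\label{eq:step1}
\bar L+\frac{n^2}4\ge\E\sum_j\chi_j\Big(2c_ju_j-\frac{c_j^2}{n+t_j}\Big).
\end{equation}

\emph{Step 2: pass to Laplace's estimate.} Again let $a=A_j$, and let $\bar\sigma_j\ge\sigma(q_j)$ be the maximum of $\sigma$ between $q_j$ and $\nu_j$. Since $v_j=\E[d_j^2\mid\F_j]-(q_j-\nu_j)^2$, Equation~\eqref{eq:kl} gives
\begin{equation*}
u_j\ge v_j/\bar\sigma_j\ge\E[d_j^2/\bar\sigma_j\mid\F_j]-\kl(q_j,\nu_j).
\end{equation*}
By the Lipschitz property, $\bar\sigma_j^2\le\sigma_a^2+d_j+|q_j-\nu_j|$. Convexity of $y\mapsto y^{-1/2}$ and $\sigma_a\ge\rho_a/2$ then give
\begin{equation*}
\frac1{\bar\sigma_j}\ge\frac1{\sigma_a}-\frac{4(d_j+|q_j-\nu_j|)}{\rho_a^3}.
\end{equation*}
Moreover, $|q_j-\nu_j|\,\E[d_j^2\mid\F_j]\le\E[d_j\mid\F_j]\,\E[d_j^2\mid\F_j]\le\E[d_j^3\mid\F_j]$. Therefore
\begin{equation}\label{eq:step2}
u_j\ge\E\big[\xi_j-8\rho_{A_j}^{-3}d_j^3\bigm|\F_j\big]-\kl(q_j,\nu_j).
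\end{equation}
Re-indexing by coin and count and applying \eqref{eq:laplace} for each fixed $\bp$,
\begin{equation}\label{eq:cubes}
\E\sum_j\rho_{A_j}^{-3}d_j^3\le C\sum_a\rho_a^{-3}\sum_{s\ge s_a}s^{-3/2}\le C\sum_a\rho_a\le Cn.
\end{equation}

\emph{Step 3: bound the relative entropies.} Let
\begin{equation*}
\tilde q_j=\frac{\E[\chi_jp_{A_j}\mid\G_j]}{\E[\chi_j\mid\G_j]},
\end{equation*}
with value $\frac12$ if the denominator vanishes. This is a function of the seed and the earlier outcomes. Since $U\subseteq B$, we can take a version that is bounded away from $0$ and $1$. On $\{\chi_j=1\}$ we have $\min\{h,t_j\}=t_j$, so $\F_j$ and $\G_j$ have the same restriction to this event, and $q_j=\tilde q_j$ almost surely on it. Put
\begin{equation*}
M_k=\prod_{j\le k}\Big(\frac{\tilde q_j}{\nu_j}\Big)^{Y_j}\Big(\frac{1-\tilde q_j}{1-\nu_j}\Big)^{1-Y_j},\qquad M_0=1.
\end{equation*}
Conditioning the $j$-th term of $\log M_J$ on $\F_j$ shows that $\E\log M_J=\E\sum_j\chi_j\kl(q_j,\nu_j)$.

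Let $P$ be the law of the seed and the outcomes. Let $P_0$ be their law in the same experiment, with the same $\rho_a$, when $\bp$ is uniform on $[0,1]^n$. The prior densities give $P\le e^KP_0$. Under $P_0$ the posterior is a product of beta laws, so $P_0(Y_j=1\mid\G_j)=\nu_j$ and $(M_k)$ is a martingale. By Ville's inequality, $P(\sup_kM_k\ge e^y)\le e^{K-y}$. Hence
\begin{equation}\label{eq:step3}
\E\sum_j\chi_j\kl(q_j,\nu_j)\le\E\log\sup_kM_k\le\int_0^\infty\min\{1,e^{K-y}\}\,dy=K+1.
\end{equation}

\emph{Step 4: combine.} Insert \eqref{eq:step2} into \eqref{eq:step1}. The factor $2c_j\chi_j$ is $\F_j$-measurable and lies in $[0,(1+\epsilon)n]$. So \eqref{eq:cubes} and \eqref{eq:step3} give $\bar L+n^2/4\ge\E V_h-(1+\epsilon)n(K+1+Cn)$.
\end{proof}

\section{Optimality of Greedy Allocation among Adaptive Policies}
We can now state the main result. Volume means Lebesgue measure on $[0,1]^n$.

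\begin{theorem}\label{th:main}
For every $\gamma>1$ there is a constant $C_\gamma$ such that, for every $n\ge1$, every policy $\pi$ and every $x\ge0$,
\begin{equation*}
\vol\big\{\bp:\Adv(\bp,\pi)>\gamma nx+C_\gamma n^2\big\}\le e^{-x}.
\end{equation*}
In particular, $\Adv(\bp,\pi)$ is finite for almost every $\bp$, and
\begin{equation}\label{eq:average}
\int_{[0,1]^n}\max\{\Adv(\bp,\pi),0\}\,d\bp\le Cn^2.
\end{equation}
\end{theorem}

In view of Theorem~\ref{th:reward}, what remains is to show that every policy collects a value nearly as large as the greedy loss. The batches ensure that each coin is tossed often enough for this. The point of the following lemma is that they pay for themselves.

\begin{lemma}\label{lem:value}
In the experiment of Section~\ref{sec:reward}, for every fixed $\bp\in B$ and $h\ge1$,
\begin{equation*}
\E_\bp V_h\ge S^2\log(1+h/n)-C_\epsilon n^2.
\end{equation*}
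\end{lemma}
\begin{proof}
We write $R_j=2S\xi_j+(R_j-2S\xi_j)$ and bound the two parts separately. All expectations are for the fixed $\bp$.

\emph{Step 1: the main term.} By the end of step $h$, coin $a$ has been tossed at least $m_{a,h}$ times. This number is deterministic, and $m_{a,h}/s_a\ge\kappa\rho_a^9(1+h/n)$. By \eqref{eq:laplace},
\begin{align*}
\E\sum_{j:\,t_j\le h}\xi_j
&\ge\sum_a\sum_{s=s_a}^{m_{a,h}-1}\frac{\E(\nu_{a,s}-p_a)^2}{\sigma_a}
\ge\sum_a\sigma_a\Big(\log\frac{m_{a,h}}{s_a}-1\Big)\\
&\ge S\log(1+h/n)-\sum_a\rho_a\Big(1+\log\frac1{\kappa\rho_a^9}\Big).
\end{align*}
The last sum is at most $C_\epsilon n$, because $\rho\log(1/\rho)$ is bounded on $(0,1)$. So the terms $2S\xi_j$ contribute at least $2S^2\log(1+h/n)-C_\epsilon n^2$.

\emph{Step 2: the batches.} For a batch toss in step $t$, we have $2c_j-2S\ge\epsilon n$ and $c_j\le n$, so
\begin{equation*}
R_j-2S\xi_j\ge\epsilon n\,\xi_j-\frac{n^2}{n+t}.
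\end{equation*}
Condition on everything before a batch of coin $a$ that starts at count $s\ge16$. Its $s$ outcomes are independent tosses. For $0\le i<s$, the conditional variance of $\nu_{a,s+i}$ is $i\sigma_a^2/(s+i+2)^2$. The conditional expectation of the sum of $\xi_j$ over the batch is therefore at least
\begin{equation*}
\sigma_a\sum_{i=0}^{s-1}\frac{i}{(s+i+2)^2}\ge\sigma_a\frac{s(s-1)}{2(2s+1)^2}\ge\frac{\sigma_a}{10}\ge\frac{\rho_a}{20}.
\end{equation*}
By \eqref{eq:trigger}, $sn^2/(n+t)<\kappa\rho_an=\epsilon n\rho_a/20$. So the sum of $R_j-2S\xi_j$ over each batch has nonnegative conditional expectation.

\emph{Step 3: the agent's tosses.} Let $j$ be the agent's toss in step $t$, and let $\delta_t=|\hat S_t-S|/n$. Using $\hat S_t+S\le n$, and then $yz\le y^4+z^{4/3}$ for $y,z\ge0$,
\begin{equation}\label{eq:young}
R_j-2S\xi_j+\frac{S^2}{n+t}\ge-n\delta_t\Big(2\xi_j+\frac n{n+t}\Big)\ge-n\Big(3\delta_t^4+2\xi_j^{4/3}+\Big(\frac n{n+t}\Big)^{4/3}\Big).
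\end{equation}
For any $\nu\in[0,1]$ we have $|\sigma(\nu)-\sigma_a|\le|\nu-p_a|/\sigma_a\le2|\nu-p_a|/\rho_a$. So \eqref{eq:laplace} and Minkowski's inequality give $\|\delta_t\|_4\le C\max_a(\rho_a^2m_{a,t-1})^{-1/2}$. The two lower bounds in the definition of $m_{a,t-1}$ give
\begin{equation*}
(\rho_a^2m_{a,t-1})^3\ge\rho_a^6\,s_a\Big(\frac{\kappa\rho_a(n+t-1)}n\Big)^2=\kappa^2\Big(\frac{n+t-1}n\Big)^2.
\end{equation*}
Thus $\E\delta_t^4\le C_\epsilon(n/(n+t-1))^{4/3}$. Next, re-indexing by coin and count and using \eqref{eq:laplace},
\begin{equation*}
\E\sum_j\xi_j^{4/3}\le C\sum_a\rho_a^{-4/3}\sum_{s\ge s_a}s^{-4/3}\le C\sum_a\rho_a^{4/3}\le Cn.
\end{equation*}
Sum \eqref{eq:young} over $t\in[h]$ and apply \eqref{eq:sum}. The terms $R_j-2S\xi_j$ of the agent's tosses contribute at least
\begin{equation*}
-\sum_{t\in[h]}\frac{S^2}{n+t}-C_\epsilon n^2\ge-S^2\log(1+h/n)-C_\epsilon n^2.
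\end{equation*}
Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\epsilon=(\gamma-1)/(\gamma+1)$, so that $\gamma=(1+\epsilon)/(1-\epsilon)$. By Theorem~\ref{th:reward} and Lemmas~\ref{lem:bench} and~\ref{lem:value}, there is a constant $C'$, depending only on $\epsilon$, such that
\begin{equation}\label{eq:box}
\E\big[L^g(\bp,h(\bp))-L(\bp,h(\bp),\pi)\big]\le(1+\epsilon)nK+C'n^2
\end{equation}
for every box $B$ and all $U$, $K$ and $h(\cdot)$ as in Theorem~\ref{th:reward}.

Fix $y\ge0$, a box $B$ and an integer $H$. Let $U$ be the set of $\bp\in B$ for which
\begin{equation*}
L^g(\bp,h)-L(\bp,h,\pi)>(1+\epsilon)ny+C'n^2
\end{equation*}
for some $h\le H$, and let $h(\bp)$ be the least such $h$. Both are measurable, since $L(\cdot,h,\pi)$ is a polynomial. If $\vol U=e^{-K}>0$, then \eqref{eq:box} forces $K>y$. So $\vol U\le e^{-y}$. Letting $H\to\infty$, the part of $B$ on which $\Adv(\bp,\pi)>(1+\epsilon)ny+C'n^2$ has volume at most
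\begin{equation*}
\min\{e^{-y},\vol B\}\le e^{-(1-\epsilon)y}(\vol B)^\epsilon.
\end{equation*}
We have $\sum_B(\vol B)^\epsilon=\Gamma^n$, where $\Gamma=2\sum_{k\ge1}2^{-(k+1)\epsilon}\in[1,\infty)$. Summing over boxes with $y=(x+n\log\Gamma)/(1-\epsilon)$ proves the volume bound, with $C_\gamma=C'+\gamma\log\Gamma$. Integrating this bound for $\gamma=2$ gives \eqref{eq:average}.
\end{proof}

\begin{remark}\label{rem:exception}
An exceptional set is needed even for deterministic policies that report sample means. Let $n=2$ and $\bp=\langle\frac12,0\rangle$. Select coin 1 until its sample mean equals $\frac12$, and coin 2 ever after. The switch occurs at count $\tau$, the first return time of a simple random walk, and $\Pr(\tau>t)\le Ct^{-1/2}$. The report in step $t$ is exact unless $\tau>t$, in which case it uses $t$ tosses of coin 1. By Cauchy--Schwarz and \eqref{eq:max}, the expected error in step $t$ is at most $Ct^{-1}\Pr(\tau>t)^{1/2}\le Ct^{-5/4}$. The loss is thus bounded, while $L^g(\bp,h)\ge\frac14\log(1+h/2)$.
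\end{remark}

\section{Variance Estimates and a Learning Policy}
We next show that the greedy loss can be reached without knowing $\bp$. There are no hidden tosses in this section. Let $\bar Z_{a,s}$ be the mean of the first $s$ entries $Z_{a,1},\dots,Z_{a,s}$ of the sequence drawn for coin $a$, and let
\begin{equation}\label{eq:var}
\tilde\sigma_{a,s}^2=\frac1s\sum_{i=1}^s(Z_{a,i}-\bar Z_{a,s})^2+\frac1s.
\end{equation}
For coins, the first term equals $\bar Z_{a,s}(1-\bar Z_{a,s})$. The added $1/s$ goes back to Chow and Robbins \cite{chow}. Algorithm~\ref{alg} uses it in place of a confidence bonus.

\begin{algorithm}[ht]
\caption{The learning policy $\hat\pi$}\label{alg}
\begin{algorithmic}[1]
\State $N_a\gets1$ for all $a\in[n]$ \Comment{the initial observations}
\For{$t=1,2,\dots$}
\State Report $\langle\bar Z_{1,N_1},\dots,\bar Z_{n,N_n}\rangle$
\State Select $a_t\in\arg\max_a\tilde\sigma_{a,N_a}/N_a$
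\State Observe coin $a_t$ and set $N_{a_t}\gets N_{a_t}+1$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:learn}
Under $\hat\pi$, for every $\bp\in[0,1]^n$ and $t\ge0$,
\begin{equation}\label{eq:perstep}
\max\Big\{\E\|\hat\bp_t-\bp\|^2,\ \E\sum_a\frac{\sigma_a^2}{N_{a,t}}\Big\}\le\frac{S^2}{n+t}+Cn\Big(\frac n{n+t}\Big)^{4/3}.
\end{equation}
Consequently, $L(\bp,h,\hat\pi)\le L^g(\bp,h)+Cn^2$ for all $\bp$ and $h$.
\end{theorem}
\begin{proof}
The last claim follows from \eqref{eq:perstep}, \eqref{eq:sum} and Lemma~\ref{lem:bench}. To prove \eqref{eq:perstep}, fix $t$ and write
\begin{equation*}
N_a=N_{a,t},\qquad e_a=\bar Z_{a,N_a}-p_a,\qquad\theta=\Big(\frac n{n+t}\Big)^{1/3},\qquad\ell=\frac1{4\theta^2}.
\end{equation*}
The error term in \eqref{eq:perstep} is $Cn\theta^4$, and the left side is at most $n$. So we may assume $\theta\le\frac14$, which gives $\ell\ge4$ and $t\ge\frac{63}{64}(n+t)$.

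\emph{Step 1: accuracy of the variance estimates.} Let $D_a=\sup_{s\ge\ell}|\tilde\sigma_{a,s}-\sigma_a|$ and $D=\sum_aD_a$. We have
\begin{equation*}
|\tilde\sigma_{a,s}^2-\sigma_a^2|\le\Big|\frac1s\sum_{i\le s}\big((Z_{a,i}-p_a)^2-\sigma_a^2\big)\Big|+|\bar Z_{a,s}-p_a|+\frac1s.
\end{equation*}
The summands of both averages have variance at most $\sigma_a^2$. By \eqref{eq:max}, the supremum $\Delta_a$ of the left side over $s\ge\ell$ satisfies $\|\Delta_a\|_4\le C(\sigma_a\theta+\theta^2)$. Use $D_a\le\Delta_a/\sigma_a$ if $\sigma_a>\theta$, and $D_a\le\sqrt{\Delta_a}$ otherwise. In both cases,
\begin{equation}\label{eq:D}
\|D_a\|_4\le C\theta,\qquad\text{and so}\qquad\|D\|_4\le Cn\theta.
\end{equation}

\emph{Step 2: a common threshold.} Let $\Lambda=\max_a\min_{s\le N_a}\tilde\sigma_{a,s}/s>0$. If $N_a\ge2$, then at its last selection coin $a$ had an index at least as large as the index of every coin at that time. Hence
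\begin{equation}\label{eq:last}
\Lambda(N_a-1)\le\tilde\sigma_{a,N_a-1}\le\sqrt5/2.
\end{equation}
Summing over these coins gives $\Lambda t\le n\sqrt5/2$, so $\Lambda\le2\theta^3$. By the definition of $\Lambda$, every coin has a count $k_a\le N_a$ with $\tilde\sigma_{a,k_a}\le\Lambda k_a$. Since $\tilde\sigma_{a,k_a}\ge k_a^{-1/2}$, we get
\begin{equation*}
N_a\ge k_a\ge\Lambda^{-2/3}\ge2\ell\ge\ell+1.
\end{equation*}
So $D_a$ controls the estimates at both counts $k_a$ and $N_a-1$. With \eqref{eq:last}, this gives
\begin{equation}\label{eq:threshold}
\Lambda N_a\ge\sigma_a-D_a,\qquad\Lambda t\le S+D.
\end{equation}

\emph{Step 3: the proxy.} Applying $\sigma_a/N_a\le\Lambda+D_a/N_a$ twice gives $\sigma_a^2/N_a\le(\sigma_a+D_a)\Lambda+D_a^2/\ell$. By \eqref{eq:threshold} and \eqref{eq:D},
\begin{equation*}
\E\sum_a\frac{\sigma_a^2}{N_a}\le\frac{\E(S+D)^2}t+Cn\theta^4\le\frac{S^2}{n+t}+Cn\theta^4,
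\end{equation*}
where we used $S\le n/2$, $1/t\le2\theta^3/n$ and $1/t-1/(n+t)\le2\theta^6/n$.

\emph{Step 4: rough bounds on the true error.} Let $W_a(y)=\sup_{s\ge y}|\bar Z_{a,s}-p_a|$. If $\sigma_a\le\theta$, then $\E e_a^2\le\E W_a(\ell)^2\le C\theta^4$ by \eqref{eq:max}. These coins contribute at most $Cn\theta^4$ in total.

Now let $\sigma_a>\theta$. Then \eqref{eq:max} gives $\|W_a(y)\|_8\le C\sigma_a/\sqrt y$ for all $y\ge\ell$. If $D_a\le\sigma_a/2$, then \eqref{eq:threshold} and $\Lambda\le2\theta^3$ give $N_a\ge\sigma_a/(4\theta^3)\ge\ell$. So in all cases
\begin{equation*}
e_a^2\le W_a\Big(\frac{\sigma_a}{4\theta^3}\Big)^2+\frac{2D_a}{\sigma_a}W_a(\ell)^2.
\end{equation*}
H\"older's inequality and \eqref{eq:D} yield $\|e_a^2\|_2\le C\sigma_a\theta^3$.

\emph{Step 5: the leading term.} For $\sigma_a>\theta$, let $y_a=SN_a/((n+t)\sigma_a)$ be the ratio of $N_a$ to the Neyman count. By \eqref{eq:threshold},
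\begin{equation*}
y_a\ge\frac t{n+t}\cdot\frac S{S+D}\cdot\max\Big\{1-\frac{D_a}{\sigma_a},0\Big\}\ge1-\eta_a,\qquad\text{where }\eta_a=\theta^3+\frac DS+\frac{D_a}{\sigma_a}.
\end{equation*}
Since $1-y^2\le2(1-y)$ for all $y$, we have $e_a^2\le y_a^2e_a^2+2\eta_ae_a^2$. The quantity $N_ae_a$ is the sum of the centered observations of coin $a$, which is a martingale in $t$. Hence $\E[N_a^2e_a^2]=\sigma_a^2\E N_a$ (Wald's second identity), and
\begin{equation*}
\sum_{a:\,\sigma_a>\theta}\E[y_a^2e_a^2]=\frac{S^2}{(n+t)^2}\sum_{a:\,\sigma_a>\theta}\E N_a\le\frac{S^2}{n+t}.
\end{equation*}
Finally, by Cauchy--Schwarz, Step 4 and \eqref{eq:D},
\begin{equation*}
\sum_{a:\,\sigma_a>\theta}\E[\eta_ae_a^2]\le C\sum_{a:\,\sigma_a>\theta}\sigma_a\theta^3\Big(\theta^3+\frac{n\theta}S+\frac\theta{\sigma_a}\Big)\le Cn\theta^4.\qedhere
\end{equation*}
\end{proof}

Theorems~\ref{th:main} and~\ref{th:learn} together compare $\hat\pi$ with any competitor $\pi$. For each $x\ge0$, outside a set of volume at most $e^{-x}$,
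\begin{equation*}
L(\bp,h,\hat\pi)\le L(\bp,h,\pi)+2nx+Cn^2\qquad\text{for all }h.
\end{equation*}

\subsection{Extension to Bounded Outcomes}
The proof of Theorem~\ref{th:learn} uses only that the outcomes lie in $[0,1]$. The theorem therefore holds for arbitrary distributions on $[0,1]$, with means $p_a$, variances $\sigma_a^2$ and the estimate \eqref{eq:var}. For $n$ strata of weight $1/n$ and a budget $T=n+t$, the pseudo-risk of \cite{cm12} is $n^{-2}\sum_a\sigma_a^2/N_{a,t}$. By \eqref{eq:perstep}, its expected excess over Neyman allocation is at most $Cn^{1/3}T^{-4/3}$. This matches the lower bound of order $n^{1/3}T^{-4/3}$ in \cite[Theorem 5]{cm12}, with no logarithmic factor.

\section{Tightness of the Bounds}
Parts (a) and (b) below concern the two terms in Theorem~\ref{th:main}. Part (c) shows, with Theorem~\ref{th:learn}, that the minimax excess loss is $\Theta(n^2)$ for $h\ge n\ge n_0$.

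\begin{theorem}\label{th:tight}
\leavevmode
\begin{enumerate}
\item[(a)] Some policy has $\Adv(\bp,\pi)\ge n^2/400$ on a set of volume at least $1-e^{-n/113}$.
\item[(b)] Some policy satisfies $\vol\{\bp:\Adv(\bp,\pi)>\beta x\}\ge e^{-x}$ for every $\beta<n-\frac12$ and all $x\ge x_0(n,\beta)$.
\item[(c)] There are absolute constants $c>0$ and $n_0$ such that, for $h\ge n\ge n_0$, every policy has $L(\bp,h,\pi)\ge L^g(\bp,h)+cn^2$ for some $\bp$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following bound twice. Round robin on $k$ coins has at least $\lceil t/k\rceil$ observations of each coin when it reports in step $t$. With sample means, its expected error in that step is therefore at most $\frac k4\min\{1,k/t\}$.

\emph{Part (a).} Always report $\frac12$ for every coin. With $Q=\sum_a\sigma_a^2$, this costs $n/4-Q$ per step. The greedy sequence costs at least $Q-(t-1)/4$ in step $t$, because it has selected at most $t-1$ coins. If $Q\ge3n/20$, the difference is at least $n/40$ in each of the first $\lceil n/10\rceil$ steps. For uniform $\bp$, the sum $Q$ has mean $n/6$ and independent terms in $[0,\frac14]$. Hoeffding's inequality gives $\Pr(Q<3n/20)\le e^{-n/113}$.

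\emph{Part (b).} Report $\frac12$ for coin 1, and run round robin on the other coins, if there are any. Fix $\eta\in(0,1)$, let $\delta=e^{-x}\eta^{1-n}$, and take $x$ so large that $\delta\le\eta$. Consider the rectangle centered at $\langle\frac12,\dots,\frac12\rangle$ with side $\delta$ in the first coordinate and side $\eta$ in the others. It has volume $e^{-x}$, and $S^2\ge(1-\eta^2)n^2/4$ on it. By Lemma~\ref{lem:bench}, on this rectangle the lead at $h=\lceil\delta^{-2}\rceil$ is at least
\begin{equation*}
\frac{(1-\eta^2)n^2}4\log\Big(1+\frac hn\Big)-\frac{h\delta^2}4-\frac{(n-1)^2}4(1+\log h)\ge\Big(n-\frac12-\frac{\eta^2n^2}2\Big)x-C_{n,\eta}.
\end{equation*}
Choose $\eta$ small and then $x$ large.

\emph{Part (c).} Let $\alpha\le\frac14$ be a constant to be chosen, and let $n\ge1/\alpha$. Make each coin \emph{active} independently with probability $\alpha$. Active coins get independent uniform biases, and the others get bias $0$. We bound the average loss up to and after step $h_0=\lceil n/2\rceil$.

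The posterior is a product over coins. Suppose that the only observation of a coin is an initial $0$. Its bias then has posterior second moment at least $\alpha/12$ and posterior mean at most $\alpha/3$, hence posterior variance at least $\alpha/24$. In each step $t\le h_0$, the expected number of such coins is at least $n(1-\alpha/2)-n/2\ge n/4$. So the first $h_0$ steps cost at least $\alpha n^2/192$ on average.

For the later steps, condition on the set of active coins. Let $k$ be its size and $\bp'$ the vector of their biases. If $k\ge1$, define a policy $\pi'$ for these $k$ coins as follows. It runs round robin for $n$ steps. In step $n+t$ it simulates step $t$ of $\pi$. The simulation receives the initial observations and the tosses that it requests. For inactive coins it receives zeros, and $\pi'$ then makes an arbitrary selection. For $t\le h_0$, the policy $\pi'$ repeats its own report from step $n$. Afterwards it copies the reports of $\pi$ on the active coins.

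Since $\frac k4\min\{1,k/t\}\le\frac14k^{3/2}t^{-1/2}$, the first $n+h_0$ steps of $\pi'$ cost at most $k^{3/2}n^{1/2}$. So the loss of $\pi$ in steps $h_0+1,\dots,h$ is at least $L(\bp',n+h,\pi')-k^{3/2}n^{1/2}$. Apply \eqref{eq:average} to $\pi'$, and use $L^g(\bp',n+h)\ge L^g(\bp,h)$ and $k\le n$. The conditional average of the later loss is at least that of $L^g(\bp,h)$ minus $Ck^{3/2}n^{1/2}$. This also holds for $k=0$, when $L^g(\bp,h)=0$.

Finally, $\E k^{3/2}\le(\E k^2)^{3/4}\le(2\alpha^2n^2)^{3/4}$. Therefore
\begin{equation*}
\E\big[L(\bp,h,\pi)-L^g(\bp,h)\big]\ge\Big(\frac\alpha{192}-C\alpha^{3/2}\Big)n^2,
\end{equation*}
and the coefficient is positive for a small enough absolute constant $\alpha$.
\end{proof}

\section{Discussion and Future Work}
The greedy loss of \cite{satsangi} is the right benchmark for all policies, not only for fixed sequences. A simple learning policy exceeds it by $O(n^2)$ at most, at every bias vector. Any policy improves on it by $O(n^2)$ at most, outside a set of volume $e^{-n}$. Both statements hold for all horizons together.

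We have not optimized the absolute constants. The best coefficient of $x$ in Theorem~\ref{th:main}, as an infimum, lies between $n-\frac12$ and $n$, and its exact value is open. The bound \eqref{eq:perstep} is a worst-case bound and does not recover the $\tilde O(T^{-2})$ rate known for the proxy at fixed positive variances \cite{aznag}. It would also be useful to have versions of Theorem~\ref{th:main} for drifting biases and for other losses, two of the extensions suggested in \cite{satsangi}.

\end{document}
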